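# Gradient descent in matrix factorization: Every initialization, up to and across the edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for gradient descent (GD) in matrix factorization usually keep the step size and the initial point small enough for the loss to decrease. This paper determines the long-run behavior of GD for symmetric matrix factorization without such a restriction. The result covers every positive semi-definite target, every rank, every initial point, and every step size up to 1.02 times the stability threshold. Each trajectory either diverges to infinity or approaches an explicit family of orbits of period at most two. Up to and including the threshold, almost every bounded trajectory minimizes the loss. Past it, almost every bounded trajectory still learns the leading eigenvectors exactly, however many eigenvalues are unstable. We also find the critical scale of Gaussian initialization. The proofs rest on new Lyapunov functions that replace the loss.

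## 1 Introduction

A standard way to solve a low-rank problem is to write the unknown matrix as a product of factors and run gradient descent (GD) on them [Chi et al., 2019]. The basic model for this approach is

$$\min_{X\in\mathbb R^{d\times r}} f(X)=\tfrac14\|\Sigma-XX^\top\|_F^2,\tag{1}$$

where $r\le d$ and $\Sigma$ is positive semi-definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We set $\lambda_{d+1}=0$. With step size $\eta>0$, GD reads

$$X_{t+1}=X_t+\eta(\Sigma-X_tX_t^\top)X_t.\tag{2}$$

Much of the theory starts GD near a minimizer or near the origin. Chen, Chen, Elmasri and Sun [2024] studied initial points of constant size. They describe the trajectory when $\|X_0\|^2\le 1/(3\eta)$, the top $r+1$ eigenvalues are separated by a gap $\Delta$, and $\eta\le\Delta^2/(100\lambda_1^3)$. They also show that GD can diverge when $\|X_0\|^2\ge3/\eta$.

This leaves open what GD does at the largest initializations and step sizes that it can survive. The minimizers are linearly stable for all $\eta<1/\lambda_1$, and neural networks are commonly trained at or beyond the analogous threshold, known as the edge of stability [Cohen et al., 2021]. In this range the update is not injective and the loss is not monotone. A benign landscape therefore does not exclude cycles, chaos or spurious attractors. We ask for a description of all trajectories of (2).

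### 1.1 Our contribution

We give such a description for all stable step sizes, and for a window past the threshold that does not depend on $\Sigma$, $d$ or $r$.

**Theorem 1 (Informal).** *Let $\eta\lambda_1\le1.02$.*

1. *For every $X_0$, either $\|X_t\|\to\infty$ or $X_{t+2}-X_t\to0$. The second case occurs whenever $\|X_0\|^2<2/\eta$.*
2. *If $\eta\lambda_1\le1$, almost every bounded trajectory approaches the global minima.*
3. *If $\lambda_r>\lambda_{r+1}$ and $e_i$ are the eigenvectors of $\Sigma$, almost every bounded trajectory satisfies*
$$X_{t+1}X_t^\top\to\sum_{i\le r}\min\{\lambda_i,1/\eta\}\,e_ie_i^\top .$$
4. *In high dimension, Gaussian initialization has a sharp critical scale that separates this behavior from divergence.*

The constant 2 in Property 1 and the constant 1 in Property 2 cannot be increased. By Property 3, crossing the edge of stability clips the spectrum at $1/\eta$ and leaves the eigenvectors intact. The formal theorem allows repeated eigenvalues, and $r$ may be smaller or larger than the rank of $\Sigma$.

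The proof begins with an observation about the residual $R=\Sigma-XX^\top$. Although $\operatorname{tr}R^2$ can increase along GD, the quantity $\operatorname{tr}[R^2(I+\eta R)^{-1}]$ decreases for every $\eta\le1/\lambda_1$ once $I+\eta R$ is positive definite. Two related functions carry the argument past the threshold. A third controls the trajectories that stay on the verge of divergence.

### 1.2 Related work

Stöger and Soltanolkotabi [2021] and Jin et al. [2023] analyze small random initialization. Chen et al. [2019] treat initialization of constant size in rank one, and Chen et al. [2024] treat general rank. These works use small steps and bound the duration of the learning phases. Our results are asymptotic and cover a much larger range of parameters.

For large steps, global results have mostly concerned scalar, rank-one or decoupled models. Chen and Bruna [2023] prove convergence to a two-cycle in the scalar case of (1) for $1<\eta\lambda_1<1.121$. They state a matrix analogue for the two-factor model as an observation, under a condition that corresponds to $\eta(\lambda_1+\lambda_2)<2$. Chen et al. [2023] and Hofmann [2026] describe the bifurcations of the scalar map. Wang et al. [2022] and Moon [2026] study rank-one factorization with two factors. Ghosh et al. [2025] analyze oscillations in deep factorizations whose singular vectors are aligned, and MacDonald and Vidal [2026] work near a manifold of minima. To our knowledge, no earlier result classifies all trajectories in general rank near the threshold.

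Nearby models behave less simply. Liang and Montúfar [2025] prove that GD for two-factor factorization is chaotic on the boundary of its convergence region. Property 1 shows that the symmetric problem has no such behavior in our range.

Two standard ideas enter the proof. One is the use of Lyapunov functions on limit sets [Benaïm, 1999]. The other is the avoidance of unstable fixed points [Lee et al., 2016; Panageas and Piliouras, 2017]. We prove the versions that we need.

### 1.3 Paper overview

Section 2 derives the modified descent inequality. Section 3 states the main results. Section 4 outlines the proof, and Section 5 lists open questions. Complete proofs are in the Appendix.

## 2 A warm-up

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A scalar in a matrix expression denotes that multiple of the identity. Put

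$$Y=\sqrt\eta\,X,\qquad A=1+\eta\Sigma,\qquad W=YY^\top,\qquad B=A-W .$$

A prime denotes the value after one step. Then (2) becomes

$$Y'=BY,\qquad W'=BWB,\qquad B'=B+W-BWB .\tag{3}$$

The condition $\eta\lambda_1\le1$ reads $A\preceq2$. Throughout, $\phi(b)=b+1/b$.

### 2.1 The scalar problem

Let $d=r=1$ and use lower-case letters. The loss need not decrease. For $a=2$, the point $w=1.1$ moves to $w'=0.891$, which is farther from the minimizer $w=1$. However, (3) can be written as

$$b'=(1-wb)\,b+wb\cdot b^{-1}.$$

If $b>0$ and $a\le2$, then $0\le wb\le a^2/4\le1$. So $b'$ lies between $b$ and $1/b$, and $\phi(b')\le\phi(b)$. If $a>2$, the two solutions of $\phi(b)=a$ form a two-cycle.

### 2.2 General rank: A modified loss

In general $B$ and $W$ do not commute, but the scalar argument survives as an identity. For real $\alpha$ and $\beta$, define

$$D_\beta=(1-\beta B)W(1-\beta B)+(B-\beta)(\alpha-A)(B-\beta),$$

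$$\psi_\beta(b)=(b-\beta)\big[1-\beta^2-(b-\beta)(\alpha-b)\big].$$

Note that $D_\beta\succeq0$ when $A\preceq\alpha$. Expanding gives

$$(1-\beta^2)(W-BWB)=(1-\beta B)W(1-\beta B)-(B-\beta)W(B-\beta).$$

Substituting $W=(\alpha-B)-(\alpha-A)$ in the last term and using (3), we obtain

$$(1-\beta^2)(B'-\beta)=D_\beta+\psi_\beta(B).\tag{4}$$

For $b,\beta\ne0$ we also have

$$\psi_\beta(b)=\beta^2(\phi(\beta)-\alpha)-[\beta^2-(b-\beta)^2](\phi(b)-\alpha).$$

Hence, if $B$ is invertible and $v$ is a unit eigenvector of $B'$ with eigenvalue $\beta\neq0$,

$$\phi(\beta)-\alpha+\beta^{-2}\,v^\top D_\beta v=v^\top\big[1-(B/\beta-1)^2\big]\big(\phi(B)-\alpha\big)v .\tag{5}$$

The choice $\alpha=2$ gives a descent inequality on the whole stable range.

**Theorem 2.** *Let $\eta\lambda_1\le1$ and $X_0X_0^\top\prec\Sigma+1/\eta$. Put $R_t=\Sigma-X_tX_t^\top$ and $L_t=\operatorname{tr}[R_t^2(1+\eta R_t)^{-1}]$. Then for all $t$ we have $1+\eta R_t\succ0$ and*

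$$L_{t+1}\le L_t-\frac{1-\eta\lambda_1}{4}\,\|R_{t+1}-R_t\|_F^2 .$$

## 3 Arbitrary initialization

### 3.1 The possible limits

A *mode* of $W$ is a unit vector $e$ with $Ae=ae$ and $We=we$. Four kinds occur in the limit.

| Kind | Condition | Effect of one step |
|---|---|---|
| empty | $w=0$ | none |
| resting | $w=a-1>0$ | none |
| oscillating | $a>2$ and $\phi(w)=a$ | $w\mapsto1/w$ |
| flipping | $w=a+1$ | $e^\top Y$ changes sign |

There is also one block on which $A$ and $W$ do not commute. A *twisted pair* is a plane, invariant under both, on which in some orthonormal basis

$$A=\begin{pmatrix}\phi(b)&\sigma\\ \sigma&\phi(b)\end{pmatrix},\qquad W=\begin{pmatrix}1/b&\sigma\\ \sigma&b\end{pmatrix},\qquad b>1,\ \sigma>0.\tag{6}$$

One step exchanges the diagonal entries of $W$. A twisted pair requires two eigenvalues with $\eta(\lambda_i+\lambda_k)>2$.

We call $W$ *standard* if $\mathbb R^d$ is an orthogonal sum of blocks of these five kinds. In that case $Y''=Y$. The *class* of $X$ is

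$$[X]=\{OXQ:\ O,Q\text{ orthogonal},\ O\Sigma=\Sigma O\}.$$

A block is determined up to isometry by its kind, the eigenvalues of $A$ on it, and the choice between $w$ and $1/w$ if it oscillates. So only finitely many classes are standard.

### 3.2 Main result

**Theorem 3.** *Let $\Sigma\succeq0$ and $\eta\lambda_1\le1.02$.*

1. *If $X_tX_t^\top\preceq\Sigma+2/\eta$ fails for some $t$, then $\|X_t\|\to\infty$. Otherwise $X_{t+2}-X_t\to0$, and $\operatorname{dist}(X_{2t},[X_*])\to0$ for some $X_*$ such that $\eta X_*X_*^\top$ is standard. The second case occurs whenever $\|X_0\|^2<2/\eta$.*

2. *For Lebesgue-almost every $X_0$ in the second case, there are orthonormal vectors $e_i$ with $\Sigma e_i=\lambda_ie_i$ such that*
$$X_*X_*^\top=\sum_{i\le r}\mu_ie_ie_i^\top,\qquad \mu_i=\begin{cases}\lambda_i,&\eta\lambda_i\le1,\\[4pt] \dfrac{1+\eta\lambda_i\pm\sqrt{(1+\eta\lambda_i)^2-4}}{2\eta},&\eta\lambda_i>1.\end{cases}\tag{7}$$
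*Each sign reverses at every step.*

3. *Suppose also that $\lambda_1>\dots>\lambda_{r+1}$ and that $\eta\lambda_i\ne1$ for $i\le r$. Then every choice of signs in (7) is locally attracting, and in part 2 the matrices $X_{2t}X_{2t}^\top$ converge at a linear rate.*

If $\eta\lambda_1\le1$, then (7) is a best rank-$r$ approximation of $\Sigma$, so $f(X_t)\to\min f$. If $\eta\lambda_1>1$, it is not. In general $\eta X_{t+1}X_t^\top=B_tW_t$, and $BW$ equals $\eta\lambda_i$ on a resting mode and $1$ on an oscillating mode. This gives Properties 2 and 3 of Theorem 1.

The radius in part 1 is optimal whenever $\Sigma$ is singular. Indeed, take a rank-one $X_0$ with range in the kernel of $\Sigma$. It flips forever if $\|X_0\|^2=2/\eta$, and it diverges if it is larger.

### 3.3 Large random initialization

Let $X_0=\varpi N_0$, where $N_0$ has independent $\mathcal N(0,1/d)$ entries. Chen et al. [2024] show that the largest admissible $\varpi$ has order $1/\sqrt\eta$. We determine its value.

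Given a probability measure $\nu$ on $[0,1/\eta]$ and a number $s_0>0$, define

$$s_t=s_0\int\prod_{u<t}(1+\eta\lambda-s_u)^2\,\nu(d\lambda).\tag{8}$$

Let $s_*$ be the smallest $s_0$ for which $s_t\ge2$ for all $t\ge0$, and put $\varpi_c=\sqrt{s_*/\eta}$.

**Theorem 4.** *Fix $r$, $\eta$ and $\varpi>0$, and let $d\to\infty$. Suppose that $\eta\lambda_1\le1.02$ and that the empirical spectral distribution of $\Sigma$ converges weakly to $\nu$. With probability tending to one, GD approaches an orbit of the form (7) if $\varpi<\varpi_c$, and diverges if $\varpi>\varpi_c$. Moreover,*

$$\frac2\eta\le\varpi_c^2\le\frac2\eta+\int\lambda\,\nu(d\lambda).$$

For targets of rank $o(d)$, the threshold is exactly $\sqrt{2/\eta}$. The experiments of Chen et al. [2024] use $\eta=0.1$ and a bulk spectrum that is uniform on $[0,0.3]$. They report convergence at $\varpi=2$ and divergence at $\varpi=10$. Theorem 4 places the transition between $4.47$ and $4.49$.

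## 4 Proof sketch

From now on $\alpha=\phi(7/6)=85/42$, so that $1\preceq A\prec\alpha$. The one-step lemmas below use only these bounds on $A$. They therefore also apply on any subspace that is invariant under $A$ and $W$.

### 4.1 Bounded trajectories and their limit sets

We begin with three norm estimates.

**Lemma 5.**

*(a) If $\rho=\|Y^\top(A+1)^{-1}Y\|>1$, then $\rho'\ge\rho(2\rho-1)^2$.*

*(b) If $\|W\|<2$, then $\|W'\|<\max\{\|W\|,3/2\}$.*

*(c) If $\|W\|\le3/2$, then $B'\succeq1/4$.*

The condition $\rho\le1$ is equivalent to $B\succeq-1$. So a trajectory either diverges or satisfies $B_t\succeq-1$ for all $t$.

In the second case, let $\Omega$ be the set of limit points of $W_t$. It is compact, and the map $W\mapsto W'$ sends it onto itself. The next lemma lets us use functions that decrease only on $\Omega$.

**Lemma 6.** *Let $V$ be continuous near $\Omega$, with $V(W')\le V(W)$ on $\Omega$. Suppose that $V$ takes finitely many values at the points of $\Omega$ where equality holds. Then $V$ is constant on $\Omega$.*

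### 4.2 Three Lyapunov functions

We use three functions in succession. Each one splits off some modes and confines the remainder to the region where the next one decreases. The first is the norm.

**Lemma 7.** *Suppose that $B'\succeq-1$ and $s:=\|W'\|\ge\max\{\|W\|,3/2\}$. Then $W$ has a flipping mode with eigenvalue $s$.*

The second is the modified loss of Theorem 2, truncated so that it ignores the oscillations. Let

$$V_1(W)=\operatorname{tr}(\phi(B)-\alpha)_+,$$

where the subscript denotes the positive part.

**Lemma 8.** *If $B,B'\succeq3/4$, then $V_1(W')\le V_1(W)$. If equality holds, there is a subspace $N$ spanned by empty modes such that $B$ and $B'$ have spectrum in $[6/7,7/6]$ on $N^\perp$.*

The third function vanishes on oscillating modes. Let

$$V_2(W)=\|\phi(B)-A\|_F^2=\|B^{-1}-W\|_F^2 .$$

**Lemma 9.** *If $B$ and $B'$ have spectrum in $[6/7,7/6]$, then $V_2(W')\le V_2(W)$. If equality holds, then $W$ is standard.*

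Together these lemmas show that every point of $\Omega$ is standard.

### 4.3 Final convergence

Let $F$ be the two-step map $Y\mapsto Y''$. Call a fixed point of $F$ *unstable* if the derivative of $F$ there has an eigenvalue of modulus greater than one.

**Lemma 10.** *If $Y_*$ is unstable, then the set of $Y$ with $\operatorname{dist}(F^t(Y),[Y_*])\to0$ has measure zero.*

**Lemma 11.** *If $Y_*Y_*^\top$ is standard and $Y_*$ is not unstable, then $X_*=Y_*/\sqrt\eta$ satisfies (7).*

There are finitely many standard classes, so almost every bounded trajectory avoids all the unstable ones.

## 5 Concluding remarks

We have classified the trajectories of GD for symmetric matrix factorization, from every initial point, through the onset of instability. Several questions remain open.

- The constant $1.02$ comes from our estimates, and we do not expect it to be optimal. The scalar two-cycle is stable for $\eta\lambda_1<\sqrt5-1$. We do not know whether Theorem 3 holds up to that value.
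- Our results identify the limit and the eventual rate. They do not bound the time spent near saddle points, so they do not verify the transition assumption of Chen et al. [2024].
- Identity (4) uses the exact relation $B+W=A$. In matrix sensing this relation is only approximate, and a robust version of Theorem 2 would be needed.

# Appendix

## A Proof of Theorem 2

In this proof only, take $\alpha=2$. Suppose $B\succ0$. Identity (4) with $\beta=0$ reads

$$B'=W+B(2-A)B+B(1-B)^2 .$$

All three terms are positive semi-definite. A null vector $v$ of $B'$ satisfies $Wv=0$, $Bv=v$ and $Av=2v$. Since $A=B+W$, this forces $v=0$. Hence $B'\succ0$, and by induction $B_t\succ0$ for all $t$.

Let $v$ be a unit eigenvector of $B'$, with eigenvalue $\beta\in(0,2]$. Since $(B-\beta)v=(B-B')v$, we have

$$\beta^{-2}v^\top D_\beta v\ge\tfrac14(1-\eta\lambda_1)\,|(B-B')v|^2.$$

As $\phi(B)\succeq2$, identity (5) gives

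$$\phi(\beta)+\tfrac14(1-\eta\lambda_1)\,|(B-B')v|^2\le v^\top\phi(B)v .$$

Sum over an eigenbasis of $B'$, and use $B_t=1+\eta R_t$ and $\operatorname{tr}\phi(B_t)=2d+\eta^2L_t$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

Write $S=Y^\top Y$, so that $Y'=AY-YS$.

**(a)** Let $Z=(A+1)^{-1/2}Y$, and choose unit vectors with $Zv=\sqrt\rho\,u$ and $Z^\top u=\sqrt\rho\,v$. Put $m=u^\top(A+1)u\ge2$. Then $v^\top Sv=\rho m$, and

$$u^\top Z'v=\sqrt\rho\,(u^\top Au-v^\top Sv)=-\sqrt\rho\,\big(1+(\rho-1)m\big).$$

The claim follows because $\rho'=\|Z'\|^2$.

**(b)** For all real $x,y$ and all $a\in[1,\alpha]$,

$$(ax-y)^2\le(x-y)^2+\tfrac{43}{41}(2x-y)^2 .$$

By convexity in $a$, it suffices to check the endpoints. The case $a=1$ is clear. For $a=\alpha$, write $\alpha x-y=\frac{43}{42}(2x-y)-\frac1{42}(x-y)$ and apply Cauchy–Schwarz, using $43\cdot41+1=42^2$.

Apply this inequality to the coordinates of $Yv$ and $YSv$ in an eigenbasis of $A$, for arbitrary $v$, and sum. We obtain $S'\preceq g(S)$, where

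$$g(s)=s(1-s)^2+\tfrac{43}{41}s(2-s)^2 .$$

On $[0,4/3]$ we have $g\le\frac4{27}+\frac{43}{41}\cdot\frac{32}{27}<\frac32$. On $(4/3,2)$ we have

$$g(s)-s=s(2-s)\big[\tfrac{43}{41}(2-s)-s\big]<0.$$

**(c)** The function $a\mapsto(ax-y)^2/(a-\frac14)$ is convex and nonnegative on $[1,\alpha]$. It is therefore at most the sum of its two endpoint values. As in (b),

$$Y'^\top(A-\tfrac14)^{-1}Y'\preceq h(S),\qquad h(s)=\tfrac43s(1-s)^2+\frac{s(\alpha-s)^2}{\alpha-1/4}.$$

On $[0,4/3]$ the two terms are at most $0.2$ and $0.7$. On $[4/3,3/2]$ they are at most $0.5$ and $0.4$. Thus $h(S)\preceq1$, which gives $W'\preceq A-\frac14$. ∎

### B.2 Proof of Lemma 6

The values of $V$ on $\Omega$ are the limit points of $V(W_t)$. Suppose this sequence does not converge. Choose $\ell$ strictly between its lower and upper limits and outside the given finite set of values.

There are infinitely many $t$ with $V(W_t)\le\ell<V(W_{t+1})$. A limit point $W$ of these $W_t$ satisfies $V(W)\le\ell\le V(W')$. Hence $V(W)=V(W')=\ell$, contrary to the choice of $\ell$. ∎

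### B.3 Proof of Lemma 7

By Lemma 5(b), $s\ge\|W\|\ge2$. Let $u$ be a unit vector with $W'u=su$, and put

$$z=Bu,\qquad y=Wz/s,\qquad n=u+y,\qquad p=z-y .$$

Then $By=u$, so $y^\top z=|u|^2=1$ and $Bn=n+p$. Also

$$(s-W)z=sp,\qquad (s-W)y=Wp.\tag{9}$$

We will show that $n=p=0$.

Expanding $|n-y|^2=y^\top(y+p)$ gives $n^\top y=\frac12|n|^2-\frac12y^\top p$. Since $B'\succeq-1$, we get from (9)

$$\begin{aligned}0\le u^\top(B'+1)u&=n^\top z-u^\top(s-W)u\\&=n^\top(\tfrac12-s+W)n+n^\top(1+2W)p-y^\top(\tfrac12+W)p .\end{aligned}\tag{10}$$

Next, $(A-1)n=p+Wn$ and $0\preceq A-1\preceq1.025$. Therefore

$$0\le\big((1.025-W)n-p\big)^\top(p+Wn).\tag{11}$$

Add twice (11) to (10), and expand the sum in an eigenbasis of $W$. By (9), a coordinate $i$ with eigenvalue $w<s$ has $y_i=wp_i/(s-w)$. It contributes

$$-(c_1n_i^2-c_2n_ip_i+c_3p_i^2),$$

where

$$c_1=s-\tfrac12-3.05w+2w^2,\qquad c_2=3.05-2w,\qquad c_3=2+\frac{w(w+1/2)}{s-w}.$$

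A coordinate with $w=s$ has $p_i=0$ and contributes $-c_1n_i^2$. Since $s\ge2$,

$$4c_1-(s-w)\ge8w^2-11.2w+4>0 .$$

In particular $c_1>0$. For $w<s$ it also follows that

$$4c_1c_3-c_2^2\ge8c_1+w(w+\tfrac12)-c_2^2\ge13w^2-11.7w+2.6975>0.$$

Both quadratics are positive because their discriminants are negative.

Every contribution is thus negative unless $n_i=p_i=0$. The sum is nonnegative, so $n=p=0$. Then $Bu=z=y=-u$, and (9) gives $Wu=su$. Hence $Au=(s-1)u$, and $u$ is a flipping mode. ∎

### B.4 Proof of Lemma 8

Let $v$ be a unit eigenvector of $B'$ with eigenvalue $\beta$, and let $b$ be any eigenvalue of $B$. The factor $1-(b/\beta-1)^2$ is at most one. It is nonnegative when $\phi(b)<\alpha$, because then $0<b<7/6<2\beta$. So (5) gives

$$\phi(\beta)-\alpha+\beta^{-2}v^\top D_\beta v\le v^\top(\phi(B)-\alpha)_+v .$$

Let $N$ be the span of the eigenvectors of $B'$ with $\phi(\beta)>\alpha$. Summing over an orthonormal eigenbasis of $N$ proves $V_1(W')\le V_1(W)$.

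In the case of equality, $(\phi(B)-\alpha)_+$ vanishes on $N^\perp$, and $v^\top D_\beta v=0$ for each basis vector. Since $A\prec\alpha$, the latter gives $Bv=\beta v$. Since $\beta\ne1$, it also gives $Wv=0$. So $N$ is spanned by empty modes.

On $N^\perp$ we have $\phi(B)\preceq\alpha$ and $\phi(B')\preceq\alpha$. This is the stated bound on the spectra. ∎

### B.5 Proof of Lemma 9

**Step 1: An exact formula.** Put

$$P=B^{-1}-W,\qquad \Theta=B-B'^{-1},\qquad \Xi=B'-B^{-1}=B^{-1}\Theta B' .$$

Direct calculation with (3) gives

$$P=BPB-\Xi,\qquad P'=BPB-\Theta,\qquad B\Xi B=\Theta+\Theta B'\Theta .\tag{12}$$

Consequently,

$$\langle BPB,\Theta-\Xi\rangle=\langle\Xi,\Theta\rangle-\langle P,\Theta B'\Theta\rangle=\operatorname{tr}(W\Theta B'\Theta).$$

It follows that

$$\begin{aligned}V_2(W)-V_2(W')&=\|\Xi\|_F^2-\|\Theta\|_F^2+2\operatorname{tr}(W\Theta B'\Theta)\\&\ge2\big[\langle\Xi,\Theta\rangle-\|\Theta\|_F^2+\operatorname{tr}(W\Theta B'\Theta)\big].\end{aligned}\tag{13}$$

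**Step 2: Diagonalization.** Define

$$C=B^{1/2}WB^{1/2},\qquad \Pi=B^{1/2}B'B^{1/2}=B^2+C-BCB,\qquad T=1-\Pi^{-1}.$$

Then $\Theta=B^{1/2}TB^{1/2}$ and $\Xi=B^{-1/2}\Pi TB^{-1/2}$. Therefore

$$\langle\Xi,\Theta\rangle=\operatorname{tr}(\Pi T^2),\qquad \operatorname{tr}(W\Theta B'\Theta)=\operatorname{tr}(C\Pi T^2),$$

$$\|\Theta\|_F^2=\operatorname{tr}(TBTB)\le\operatorname{tr}(T^2B^2).$$

Let $v$ run over an orthonormal eigenbasis of $\Pi$, with $\Pi v=q^2v$ and $q\in[6/7,7/6]$. Put $x=C^{1/2}v$ and $y=C^{1/2}Bv$. Since $v^\top B^2v=q^2-|x|^2+|y|^2$, inequality (13) gives

$$V_2(W)-V_2(W')\ge2\sum_v(1-q^{-2})^2\big[(1+q^2)|x|^2-|y|^2\big].\tag{14}$$

**Step 3: Each term is nonnegative.** Put $n=(B-q)v$ and $m=C^{1/2}n=y-qx$. The equation $\Pi v=q^2v$ is equivalent to

$$(B+q)n=BC^{1/2}m+(qB-1)C^{1/2}x.\tag{15}$$

We have $C\preceq B(\alpha-B)\preceq\alpha^2/4<1.024$. The function $(qb-1)/(b+q)$ increases in both variables, so its absolute value is at most $13/84$ on $[6/7,7/6]^2$. Multiplying (15) by $C^{1/2}(B+q)^{-1}$ gives

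$$|m|\le1.024\Big(\frac{7}{7+6q}\,|m|+\frac{13}{84}\,|x|\Big).$$

Hence $|m|\le0.39|x|$ if $6/7\le q\le1$, and $|m|\le0.36|x|$ if $1\le q\le7/6$. In both cases

$$|y|^2\le(q|x|+|m|)^2\le(q^2+0.97)|x|^2 .$$

Each bracket in (14) is therefore at least $0.03|x|^2$. This proves $V_2(W')\le V_2(W)$.

**Step 4: The equality case.** Suppose that equality holds. Each $v$ with $q\ne1$ has $x=0$. Then $m=0$, and $n=0$ by (15). Such a $v$ is an eigenvector of $B$ with $Wv=0$, so it is an empty mode.

On the orthogonal complement of these vectors, $\Pi=1$. There $\Xi=0$, and (12) gives $BPB=P$. If $E_b$ denotes the eigenspace of $B$ for $b$ in this complement, then $P$ maps $E_b$ into $E_{1/b}$. Recall that $A=\phi(B)-P$ and $W=B^{-1}-P$.

- Diagonalizing $P$ on $E_1$ splits that space into resting and empty modes.
- For $b>1$, take a singular value decomposition of $P:E_b\to E_{1/b}$. Each positive singular value gives a plane of the form (6). The rest of $E_b\oplus E_{1/b}$ splits into lines on which $P=0$, and these are oscillating modes.

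Thus $W$ is standard. ∎

### B.6 Proof of Lemma 10

The map $F$ commutes with the isometries $Y\mapsto OYQ$ that define the class. So $\mathcal M=[Y_*]$ is a compact set of fixed points, and the derivatives $DF(Z)$ for $Z\in\mathcal M$ are orthogonally conjugate.

At $Z\in\mathcal M$, split a vector as $\xi=\xi^u+\xi^s$, according to the eigenvalues of $DF(Z)$ of modulus greater than one and at most one. This splitting is continuous in $Z$. After replacing $F$ by a power, there is $\theta\ge1$ such that

$$|DF(Z)\xi^u|\ge3\theta|\xi^u|,\qquad |DF(Z)\xi^s|\le\theta|\xi^s| .$$

Let $\mathcal C_Z=\{\xi:|\xi^s|\le|\xi^u|\}$. By uniform continuity there is $\delta>0$ with the following property. Suppose that $Y$, $\tilde Y$ and $\tilde Z\in\mathcal M$ lie within $\delta$ of $Z$, and that $\tilde Y-Y\in\mathcal C_Z$. Then $F(\tilde Y)-F(Y)\in\mathcal C_{\tilde Z}$, and the norm of the unstable component at least doubles.

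Let $\mathcal N_\epsilon$ be the closed set of points whose forward orbits stay within $\epsilon$ of $\mathcal M$. On this set, $|F(Y)-Y|=O(\epsilon)$. Take $Y,\tilde Y\in\mathcal N_\epsilon$ within $2\epsilon$ of some $Z_0\in\mathcal M$, with $\tilde Y-Y\in\mathcal C_{Z_0}$. Put $\xi_t=F^t(\tilde Y)-F^t(Y)$. For $t\ge1$, let $Z_t$ be a point of $\mathcal M$ nearest to $F^t(Y)$. Then $|Z_{t+1}-Z_t|$ and $|\xi_{t+1}-\xi_t|$ are $O(\epsilon)$, uniformly in $t$.

Suppose that $\xi_t\in\mathcal C_{Z_t}$ and $|\xi_t|\le\delta/2$. The doubling property with $Z=\tilde Z=Z_t$ gives

$$|\xi_t|\le2|\xi_t^u|\le2|(\xi_{t+1}-\xi_t)^u|=O(\epsilon).$$

So $|\xi_{t+1}|\le\delta/2$ if $\epsilon$ is small. The same property with $\tilde Z=Z_{t+1}$ gives $\xi_{t+1}\in\mathcal C_{Z_{t+1}}$. By induction, $\xi_t$ stays bounded while its unstable component doubles at every step. Hence $\xi_0=0$.

Thus, within $2\epsilon$ of $Z_0$, the set $\mathcal N_\epsilon$ meets each translate of the unstable subspace at most once. By Fubini's theorem and compactness, $\mathcal N_\epsilon$ is null.

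Finally, $F$ is a polynomial map and $DF(0)$ is invertible. So $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The set in the lemma is contained in $\bigcup_tF^{-t}(\mathcal N_\epsilon)$. ∎

### B.7 Proof of Lemma 11

Rotate the columns of $Y_*$ so that each nonzero block occupies its own columns and all other columns vanish. A twisted pair occupies two columns, since $\sigma\le(\alpha-1)/2<1$ makes its $W$ invertible. GD preserves this block structure. So $Y_*$ is unstable if any one block is.

**Single modes.** The scalar map $y\mapsto(a-y^2)y$ has derivative $a-3w$. This equals $-2a-3$ at a flipping mode and $3-2a$ at a resting mode. Hence there are no flipping modes, and every resting mode has $a\le2$.

**Twisted pairs.** The derivative of $W\mapsto W'$ is

$$H\mapsto BHB-HWB-BWH.\tag{16}$$

On the block (6), compose one step with the exchange of the two basis vectors. The exchange commutes with $A$. So the composition fixes $W$, and its square is the two-step map. In the coordinates $(H_{11},H_{22},H_{12})$, its derivative is

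$$M=\begin{pmatrix}0&b^{-2}-2&-2\sigma/b\\ b^2-2&0&-2\sigma b\\ -\sigma/b&-\sigma b&-1\end{pmatrix}.$$

We have $\det(1+M)=-8\sigma^2<0$, so $M$ has a real eigenvalue below $-1$. On this block $Y\mapsto YY^\top$ is a submersion, so every eigenvalue of $M^2$ is an eigenvalue of $DF(Y_*)$. Hence there are no twisted pairs.

**Ordering.** Every nonzero column now carries a resting or oscillating mode. Consider a column with parameters $(\tilde a,w)$, and assign $(\tilde a,w)=(1,0)$ to a zero column. In every case $(\tilde a-w)(\tilde a-w')=1$, and both factors are positive.

Perturb this column in the direction of an empty mode with eigenvalue $a$. The derivative $DF(Y_*)$ multiplies this perturbation by $(a-w)(a-w')$, which exceeds one if $a>\tilde a$.

Hence no empty mode has a larger eigenvalue than an occupied mode. If some column vanishes, all empty modes lie in the kernel of $\Sigma$. The occupied modes therefore carry exactly the positive numbers among $\lambda_1,\dots,\lambda_r$. They rest when $a\le2$ and oscillate when $a>2$, which is (7). ∎

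## C Proof of Theorem 3

### C.1 Part 1

Lemma 5(a) gives the divergence criterion. Lemma 5(b) gives boundedness when $\|X_0\|^2<2/\eta$. Assume from now on that $B_t\succeq-1$ for all $t$.

**Step 1: Splitting off the flipping modes.** Let $w_k(W)$ be the $k$-th largest eigenvalue of $W$, and put $U_k=\max\{w_k,3/2\}$. We argue by induction on $k$. Suppose that $w_1,\dots,w_{k-1}$ are constant on $\Omega$, and that at each point of $\Omega$ they belong to orthogonal flipping modes.

One step leaves these modes unchanged. So the restrictions of $W$ and $W'$ to their orthogonal complement have norms $w_k(W)$ and $w_k(W')$. Lemma 7, applied on the complement, shows that $U_k(W')\le U_k(W)$. It also shows that in the case of equality, either $U_k=3/2$ or $w_k$ belongs to a further flipping mode.

Only finitely many values of $U_k$ arise in this way. By Lemma 6, $U_k$ is constant on $\Omega$. If the constant exceeds $3/2$, the induction continues, and otherwise we stop.

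We conclude that each $W\in\Omega$ has a subspace $E$, spanned by flipping modes, such that $\|W\|\le3/2$ on $E^\perp$. The dimension of $E$ is constant on $\Omega$, and $W'$ has the same $E$. If $E=\mathbb R^d$, every point of $\Omega$ is standard and we go to Step 4.

**Step 2: Positivity on $E^\perp$.** Let $\beta$ be the minimum over $\Omega$ of the smallest eigenvalue of $B$ on $E^\perp$. Every point of $\Omega$ has a predecessor in $\Omega$. So $\beta\ge1/4$ by Lemma 5(c), and there are $W\in\Omega$ and a unit vector $v\in E^\perp$ with $B'v=\beta v$.

Suppose that $\beta\le3/4$. On $[1/4,3/4]$ we have $(\alpha-\beta)^2\le4(1-\beta^2)$, so $\psi_\beta(b)\ge0$ for all $b\ge\beta$. Then (4) forces $v^\top D_\beta v=0$. This gives $Bv=\beta v$ and $Wv=0$, which contradicts $A\succeq1$. Hence $B\succ3/4$ on $E^\perp$ throughout $\Omega$.

**Step 3: The limit set is standard.** Since $B=-1$ on $E$, the matrix $B$ is invertible near $\Omega$. So $V_1$ and $V_2$ are continuous there.

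The subspace $E$ contributes nothing to $V_1$. By Lemma 8 on $E^\perp$, the function $V_1$ does not increase on $\Omega$. In the case of equality, its value is a sum of $(\phi(a)-\alpha)_+$ over some of the eigenvalues of $A$. By Lemma 6, $V_1$ is constant on $\Omega$. So the subspace $N$ of Lemma 8 exists at every point of $\Omega$.

We have $W'=W$ on $E\oplus N$, and Lemma 9 applies on the orthogonal complement. So $V_2$ does not increase on $\Omega$, and equality holds only at standard points. These give finitely many values of $V_2$. By Lemma 6, $V_2$ is constant on $\Omega$, and so every point of $\Omega$ is standard.

**Step 4: Conclusion.** Every limit point of $Y_t$ satisfies $Y''=Y$, so $Y_{t+2}-Y_t\to0$. The limit points of $Y_{2t}$ lie in finitely many disjoint compact classes. Since the increments of this sequence tend to zero, they all lie in one class.

### C.2 Part 2

Apply Lemma 10 to each of the finitely many unstable standard classes. Outside the resulting null set, Lemma 11 applies to the limiting class.

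### C.3 Part 3

Under the stated assumptions, $W_*=\eta X_*X_*^\top$ has rank $r$ and is the same for all members of $[X_*]$. So $W_{2t}\to W_*$ within the manifold of rank-$r$ matrices.

In the eigenbasis of $A$, the tangent space of this manifold has coordinates $H_{ik}$ with $i\le r$ and $i\le k$. The derivative (16) multiplies $H_{ik}$ by $b_ib_k-w_ib_i-w_kb_k$. Over two steps, the multipliers are as follows.

| Mode $i$ | Mode $k$ | Two-step multiplier |
|---|---|---|
| resting | resting | $(1-\eta\lambda_i-\eta\lambda_k)^2$ |
| resting | empty | $(1-\eta\lambda_i+\eta\lambda_k)^2$ |
| oscillating | resting or empty | $1-a_k(a_i-a_k)$ |
| oscillating | oscillating | $5-2\phi(b_ib_k)$ |

In the first row, $\eta\lambda_i$ and $\eta\lambda_k$ lie in $(0,1)$. In the second, $0<\eta(\lambda_i-\lambda_k)<1$. In the third, $0<a_k(a_i-a_k)\le\alpha^2/4<2$. In the fourth, $b_ib_k$ lies in $[36/49,49/36]$ and differs from $1$.

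All multipliers therefore lie in $(-1,1)$. This proves local attraction and the linear rate. ∎

## D Proof of Theorem 4

Let $\mathcal U$ be the set of $s_0$ for which (8) stays at least 2. This set is closed and contained in $[2,\infty)$. It contains $3$, because $1+\eta\lambda\le2$ on the support of $\nu$. So $s_*=\min\mathcal U$ exists, and $s_*\ge2$.

If $s_0<s_*$, then $s_t<2$ for some $t$. Suppose instead that $s_0=\kappa s_*$ with $\kappa>1$, and let $s_t^*$ be the sequence started at $s_*$. For $0\le a\le s\le\tilde s$ we have $\tilde s-a\ge(\tilde s/s)(s-a)$. Induction in (8) then gives $s_t\ge\kappa^{3^t}s_t^*$. In particular, $s_t>4$ for some $t$.

Now take $s_0=\eta\varpi^2$. For each continuous function $g$, Chebyshev's inequality gives

$$Y_0^\top g(A)Y_0\to s_0\int g(1+\eta\lambda)\,\nu(d\lambda)\cdot I_r\quad\text{in probability}.\tag{17}$$

Using (17) and $Y_{t+1}=AY_t-Y_t(Y_t^\top Y_t)$, induction shows that for each fixed $t$,

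$$\Big\|Y_t-\prod_{u<t}(A-s_u)\,Y_0\Big\|\to0\quad\text{and}\quad Y_t^\top Y_t\to s_tI_r\quad\text{in probability}.$$

If $\varpi<\varpi_c$, then for some fixed $t$ we have $\|W_t\|<2$ with probability tending to one. On this event the trajectory is bounded. Theorem 3(2) applies because $X_0$ has a density.

If $\varpi>\varpi_c$, then for some fixed $t$ we have $\|W_t\|>4>\alpha+1$ with probability tending to one. On this event the trajectory diverges by Theorem 3(1).

Finally, suppose that $s_0>2+\eta\int\lambda\,d\nu$. Jensen's inequality gives $s_0\int(2+\eta\lambda)^{-1}d\nu>1$. By (17) and Lemma 5(a), GD diverges with probability tending to one, so $s_0\ge s_*$. This proves the upper bound on $\varpi_c$. ∎
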